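\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,mathrsfs}

\title[Optimality of moments among sample means]{Optimality of moments among sample means for regression with continuous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Q{{\mathbb{Q}}}
\def\Z{{\mathbb{Z}}}
\def\I{{\mathcal{I}}}
\def\F{{\mathscr{F}}}
\def\V{{\mathrm{Var}}}
\def\Gr{{\mathrm{Gr}}}
\def\Id{{\mathrm{Id}}}
\def\e{\varepsilon}

\begin{document}
\begin{abstract}
We will determine how much information on the coefficients of a linear regression, in the sense of the generalised method of moments, can be carried by the sample means of finitely many fixed functions.
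Suppose that there is an intercept, that the other covariates have a density and all moments, and that the independent error has a positive density with finite Fisher information.
Then no collection of square integrable functions gains a fixed amount of information over a standard collection of equally many moments, except on a vanishing proportion of a large ball of coefficients.
In this sense least squares makes the best use of its number of means, and for Cauchy errors any fixed number of means loses all the information.
We will also show that, for regular unimodal elliptical families in dimension at least two, finitely many means can keep a fixed share of the information on location and scatter at all parameters if and only if the fourth moment is finite.
This criterion fails for the Cauchy distribution on the line.
\end{abstract}
\maketitle

\section{Introduction}
The arithmetic mean of a Cauchy sample is useless, but one may average other functions of the observations.
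Akaoka, Okamura and Otobe \cite{AOOlimit,AOOdisc} average the complex logarithm, and from the resulting geometric mean they obtain an explicit confidence disc for $\gamma=\mu+i\sigma$.
Such a method needs only a few sums, which are computed in one pass and can be added across samples.
Its weakness appears when $|\mu|$ is much larger than $\sigma$.
By \cite[Lemma 3.3]{AOOdisc}, the efficiency of the geometric mean is $2\sin^2\theta/(\theta(\pi-\theta))$, $\theta=\arg\gamma$, which then tends to zero.
The remedy proposed in \cite[\S\S 4.4, 4.6]{AOOdisc} is to subtract the median first, and the efficient one-step estimator of \cite{AOObahadur} also returns to the data with a preliminary estimate.
We are thus led to ask what can be achieved by averaging finitely many functions that are chosen \emph{before} the data are seen.

Exact sufficiency is possible only in exponential families, by the theorem of Darmois, Koopman \cite{Koopman} and Pitman \cite{Pitman}; see Ferguson \cite{Ferguson} for location and scale families.
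This theorem does not say how much is lost in other families.
At a given parameter, the information carried by finitely many means was identified by Kagan \cite{Kagan}, and it is the efficiency bound of the generalised method of moments \cite{LHansen}.
Feuerverger and McDunnough \cite{FM} showed that finitely many values of the empirical characteristic function come arbitrarily close to full efficiency.
In a pure location problem their efficiency does not depend on the location, so that no centring is needed, however heavy the tails are.
For regression, Newey \cite{Newey} reaches efficiency with functions of preliminary residuals, while Huggins, Adams and Broderick \cite{HAB} use fixed polynomial statistics as approximately sufficient ones.
See \cite{HT,YN} for other notions of approximate sufficiency.
To our knowledge, it has not been known whether other fixed functions can do better than polynomials in regression.

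We will show that, at most values of the coefficients, they cannot.
Consider a regression with $d\ge2$ coefficients, one of which is an intercept.
Let the other covariates have a density and all moments, and let the error have a positive density with finite Fisher information.
The nonconstant monomials of degree at most $m+1$ in the covariates and the response $y$, with $y^{m+1}$ omitted, are $k_m=\binom{d+m+1}{d}-2$ in number.
Our main result (Theorem \ref{thm:main}) says that the means of \emph{any} $k_m$ square integrable functions carry at most $\e$ more information than the square integrable ones among these monomials, on all but a proportion $\e$ of every sufficiently large ball of coefficients.
The required radius is a multiple of the scale of the error, and it does not depend on the functions.
They need not be continuous, and they may be tailored to the error law.

For $m=1$ the monomials are exactly those in the normal equations.
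We thus get a theorem of Gauss--Markov type (Corollary \ref{cor:LS}) which, unlike the classical one and its variant \cite{BHansen}, involves no unbiasedness and treats the error law as known.
For Cauchy errors no nonconstant polynomial is square integrable, and every fixed number of means loses almost all the information at most coefficients.
Hence a single continuous covariate makes the weakness of the geometric mean unavoidable.

The proof is ergodic-theoretic.
Seen from a randomly chosen coefficient, the span of the functions gives rise to a random finite-dimensional space whose law is invariant under shears.
We will prove that such a space is almost surely a shear invariant space of polynomials in $y$ (Theorem \ref{thm:rigidity}).
The passage to the limit follows Furstenberg's correspondence principle \cite{F77}.
We also borrow the spectral argument of Pugh and Shub \cite{PS} and the idea of Furstenberg's proof of the Borel density theorem \cite{F76}.
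Since compactness is used, we obtain no explicit bound for the radius.

Section \ref{sec:aux} collects the quantities to be compared, and Section \ref{sec:main} proves the main result.
In Section \ref{sec:examples} we will find the best attainable information for general designs (Theorem \ref{thm:design}).
We will also show that, for regular unimodal elliptical families in dimension at least two, the moment conditions required by the sample mean and covariance are required by every finite collection of means with uniformly positive efficiency (Theorem \ref{thm:elliptical}).
We will finish with the Cauchy distribution on the line, where this is not so.

\section{Auxiliary quantities for sample means}\label{sec:aux}
We observe $N$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=\beta\cdot X+\sigma Z,\qquad \beta\in\R^d .
\end{equation}
The law $\nu$ of $X$ satisfies $\nu(\{0\})=0$, and $\Sigma:=\E[XX^\top]$ is finite.
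The error $Z$ is independent of $X$ and has a positive, locally absolutely continuous density $p$.
We set $s:=-p'/p$ and assume that $\I:=\E[s(Z)^2]<\infty$.
We regard $\nu$, $p$ and $\sigma>0$ as known.
The score is $S=\sigma^{-1}s(Z)X$, and the Fisher information is $\sigma^{-2}\I\Sigma$.
Symmetric matrices are ordered as quadratic forms.

A \emph{summary of size $k$} is a Borel map $f:\R^d\times\R\to\R^k$ such that $\E_\beta[|f(X,Y)|^2]<\infty$ for every $\beta$.
We denote its sample mean by $\bar f_N$, and the span of $1,f_1,\dots,f_k$ by $V_f$.
Its \emph{information} is
\[
J_f(\beta):=B^\top G^{+}B,\qquad B:=\E_\beta[fS^\top],\quad G:=\mathrm{Cov}_\beta(f),
\]
where $G^+$ is the Moore--Penrose inverse.
Equivalently, $u^\top J_f(\beta)u$ is the squared $L^2$ norm of the orthogonal projection of $u\cdot S$ onto $V_f$.

\begin{remark}\label{rem:meaning}
Our results concern $J_f$, whose meaning is standard (see \cite[Chapters 6--9]{Vaart}).
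By Le Cam's third lemma, $\sqrt N(\bar f_N-\E_\beta f)$ converges in law to $\mathcal N(Bh,G)$ under $\beta+h/\sqrt N$.
A consistent estimator which is a differentiable function of $\bar f_N$, with derivative $C$, is therefore regular only if $CB=\Id$.
Its asymptotic covariance $CGC^\top$ is then at least $J_f(\beta)^{-1}$.
If $\bar f_N$ is recorded with an independent error $\mathcal N(0,\eta N^{-1}\Id)$, for any fixed $\eta>0$, the convergence holds in total variation, with $G+\eta\,\Id$ in place of $G$.
In that case $J_f$ bounds the information in the limit experiment, and hence applies to all procedures.
\end{remark}

Let $s_m$ be the projection of $s$, in $L^2(p\,dz)$, onto the square integrable polynomials of degree at most $m$.
Let $s_\infty$ be the $L^2$ limit of $s_m$, and set $\I_m:=\E[s_m(Z)^2]$ for $0\le m\le\infty$.

\begin{proposition}\label{prop:Im}
The following hold.
\begin{enumerate}
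\item If $\E[Z^2]=\infty$, then $\I_\infty=0$.
\item If $\E[Z^2]<\infty$, then $\I_1=1/\V(Z)$.
\item If $\E[Z^4]=\infty$, or if $p$ is even and $\E[Z^6]=\infty$, then $\I_\infty=\I_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
A polynomial $g$ of degree $j$ is square integrable if and only if $\E[Z^{2j}]<\infty$.
In this case $gp$ and $(gp)'$ are integrable, so that $\E[g(Z)s(Z)]=\E[g'(Z)]$.
If $p$ is even, then $s$ and $s_m$ are odd.
The assertions follow.
\end{proof}

Let $\F:=L^2_{\mathrm{loc}}(\R^d\times\R,\nu\otimes dy)$, which is a separable Fr\'echet space.
The \emph{shears}
\[
(\tau_bg)(x,y):=g(x,y+b\cdot x),\qquad b\in\R^d,
\]
form a group of continuous operators on $\F$, and $b\mapsto\tau_bg$ is continuous.
A subspace $W$ is \emph{invariant} if $\tau_bW=W$ for all $b$.
We call $W$ a \emph{polynomial space} if it is finite-dimensional and its elements are finite sums $\sum_jh_j(x)y^j$.
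The coefficients $h_j\in L^2_{\mathrm{loc}}(\nu)$ are arbitrary, and the \emph{degree} of such a sum is its degree in $y$.

For $\sigma=1$ we have $g(X,Y)=(\tau_\beta g)(X,Z)$. Hence
\begin{equation}\label{eq:projection}
u^\top J_f(\beta)u=\bigl\|\Pi_{\tau_\beta V_f}\bigl[(u\cdot x)s(y)\bigr]\bigr\|^2,
\end{equation}
where the norm and the orthogonal projection $\Pi$ are those of $L^2(\nu\otimes p\,dy)$.

Our main assumption on the design is the following.
\begin{itemize}
\item[(A)] $d\ge2$ and $X=(1,X_2,\dots,X_d)$, where $(X_2,\dots,X_d)$ has a Lebesgue density and moments of all orders.
\end{itemize}
For $m\ge0$, the nonconstant monomials in $x_2,\dots,x_d,y$ of total degree at most $m+1$, other than $y^{m+1}$, number
\[
k_m:=\binom{d+m+1}{d}-2 .
\]
We denote by $f^{(m)}$ the summary formed by those of them whose degree $j$ in $y$ satisfies $\E[Z^{2j}]<\infty$.
For example, if $d=2$ and $\E[Z^2]<\infty$, then $f^{(1)}=(x_2,x_2^2,y,x_2y)$.

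\begin{proposition}\label{prop:moments}
Under \textup{(A)}, the following hold.
\begin{enumerate}
\item $J_{f^{(m)}}(\beta)=\sigma^{-2}\I_m\Sigma$ for every $\beta$ and $\sigma$.
\item Every element of an invariant polynomial space of dimension at most $k_m+1$ has degree at most $m$.
\end{enumerate}
\end{proposition}
\begin{proof}
The space $V_{f^{(m)}}$ is unchanged by shears and by dilations of $y$, so we may take $\beta=0$ and $\sigma=1$.
It contains $x_is_m(y)$ for $1\le i\le d$.
By Fubini's theorem,
\begin{equation}\label{eq:residual}
R_i(x,y):=x_i\bigl(s(y)-s_m(y)\bigr)
\end{equation}
is orthogonal to every function of degree at most $m$ in $L^2(\nu\otimes p\,dy)$.
This proves (1).

Suppose that an invariant polynomial space $W$ contains $g=h(x)y^r+\cdots$ with $h\ne0$.
Taking the coefficients of the polynomial $b\mapsto\tau_bg$, we see that $W$ contains $x^\alpha\partial_y^{|\alpha|}g$ for all multi-indices $\alpha=(\alpha_1,\dots,\alpha_d)$ with $|\alpha|\le r$.
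The leading term of this function is a nonzero multiple of $x^\alpha h(x)y^{r-|\alpha|}$.
For fixed $|\alpha|$, the $x^\alpha$ are distinct monomials in $x_2,\dots,x_d$.
By (A), they are linearly independent on every set of positive $\nu$-measure, and in particular on $\{h\ne0\}$.
Thus $\dim W\ge\binom{d+r}{d}$, which is at least $k_m+2$ if $r>m$.
\end{proof}

\section{Invariant random subspaces and optimality of moments}\label{sec:main}
Until the end of Lemma \ref{lem:average}, $\nu$ may be any finite Borel measure on $\R^d$ such that
\begin{equation}\label{eq:noline}
\nu(\ell)=0\quad\text{for every line $\ell$ through the origin.}
\end{equation}
This holds under (A).

Let $\Gr_n(\F)$ be the set of $n$-dimensional subspaces of $\F$, topologised as the quotient of the set of independent $n$-tuples by $GL_n(\R)$.
The quotient map is open and the equivalence relation is closed, so this space is second countable and Hausdorff.
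Each $\tau_b$ is a homeomorphism of it, and the orbits $b\mapsto\tau_bW$ are continuous.
We can choose a basis $g(W)=(g_1(W),\dots,g_n(W))$ of $W$ in a Borel manner.
Indeed, from a countable separating family of continuous functionals, we take the first $n$-tuple which is independent on $W$, and then its dual basis.
The same remarks apply to $L^2_{\mathrm{loc}}(\R)$ with the translations $\theta_th:=h(\cdot+t)$.

In the next three lemmas, $n\ge1$, and $Q$ is a Borel probability measure on $\Gr_n(\F)$ which is invariant and ergodic under $\{\tau_b:b\in\Q^d\}$.
The first lemma is essentially the argument of \cite{PS}.

\begin{lemma}\label{lem:spectral}
The operators $U_bF:=F\circ\tau_b$, $b\in\R^d$, form a strongly continuous unitary group on the complex space $L^2(Q)$. Moreover,
\begin{enumerate}
\item there are only countably many $\xi\in\R^d$ for which some $F\ne0$ satisfies $U_bF=e^{ib\cdot\xi}F$ for all $b$;
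\item for all but countably many lines $\ell$ through the origin, every $F$ with $U_bF=F$ for all $b\perp\ell$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O$ be open and $b_j\to b$. Then
\begin{equation}\label{eq:lsc}
1_O(\tau_bW)\le\liminf_j1_O(\tau_{b_j}W).
\end{equation}
Taking $b_j$ rational, we get $Q(\tau_b^{-1}O)\le Q(O)$ by Fatou's lemma.
The same inequality for $-b$ and $\tau_b^{-1}O$ gives equality, so $Q$ is invariant under all shears.
For $b_j\to0$, \eqref{eq:lsc} gives $Q(O\setminus\tau_{b_j}^{-1}O)\to0$, and hence $U_{b_j}1_O\to1_O$.
Such indicators span a dense subspace, so $U$ is strongly continuous.

By the spectral theorem, $U_b=\int e^{ib\cdot\xi}\,\mathsf P(d\xi)$ for a projection-valued measure $\mathsf P$.
Since $L^2(Q)$ is separable, only countably many of the mutually orthogonal projections $\mathsf P(\{\xi\})$ are nonzero, and the same is true of the projections $\mathsf P(\ell\setminus\{0\})$.
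The former fact is (1).
If $U_bF=F$ for all $b\perp\ell$, then $F=\mathsf P(\ell)F$.
If also $\mathsf P(\ell\setminus\{0\})=0$, then $F$ is invariant under all shears, and it is constant by ergodicity.
\end{proof}

We take a jointly measurable version $g(W,x,y)$ of the basis.
For $Q\otimes\nu$-almost every $(W,x)$, the components of $g(W,x,\cdot)$ span a subspace $W_x$ of $L^2_{\mathrm{loc}}(\R)$.
It is a measurable function of $(W,x)$ with values in the disjoint union of $\Gr_r(L^2_{\mathrm{loc}}(\R))$, $0\le r\le n$.
There are invertible matrices $M(b,W)$, Borel in $W$, with $g(\tau_bW)=M(b,W)\tau_bg(W)$.
By Fubini's theorem, $\nu$-almost every $x$ has the following property: for $Q$-almost every $W$, the space $W_x$ is defined and
\begin{equation}\label{eq:cocycle}
g(\tau_bW,x,\cdot)=M(b,W)\,\theta_{b\cdot x}\,g(W,x,\cdot)\qquad\text{for all }b\in\Q^d .
\end{equation}
Let $\mathcal X$ be the set of such $x\ne0$ which lie on none of the exceptional lines of Lemma \ref{lem:spectral} (2).
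By \eqref{eq:noline}, $\mathcal X$ has full measure.

\begin{lemma}\label{lem:fibre}
For each $x\in\mathcal X$ there is a translation invariant space $H_x$ such that $W_x=H_x$ for $Q$-almost every $W$.
\end{lemma}
\begin{proof}
Let $O$ be an open set of subspaces of $L^2_{\mathrm{loc}}(\R)$, and set $F(W):=1_O(W_x)$.
Let $b\perp x$, and take rational $b_j\to b$.
By \eqref{eq:cocycle}, $U_{b_j}F(W)=1_O(\theta_{b_j\cdot x}W_x)$ almost surely.
Since $b_j\cdot x\to0$, the lower limit of the right-hand side is at least $F(W)$.
On the other hand, $U_{b_j}F\to U_bF$ in $L^2(Q)$.
Thus $U_bF\ge F$, and equality holds because both sides have the same integral.
By Lemma \ref{lem:spectral} (2), $F$ is constant.
Letting $O$ run over a countable base, we see that $W_x$ is almost surely equal to a fixed space $H_x$.
Now \eqref{eq:cocycle} gives $\theta_{b\cdot x}H_x=H_x$ for all $b\in\Q^d$, and the numbers $b\cdot x$ are dense in $\R$.
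\end{proof}

The space $H_x$ could still contain exponentials, which are what makes the empirical characteristic function work in a location problem.
The next lemma excludes them.

\begin{lemma}\label{lem:noexp}
For $\nu$-almost every $x$, $H_x$ consists of polynomials of degree less than $n$.
\end{lemma}
\begin{proof}
On $H_x$, the translations form a continuous group of matrices, whose generator is $d/dy$.
If the generator is nilpotent, the assertion holds at $x$.
Let $\mathcal X'$ be the set of the other $x\in\mathcal X$.
By \eqref{eq:noline}, it suffices to show that $\mathcal X'$ is contained in countably many lines through the origin.

For $x\in\mathcal X'$, we choose an eigenvalue $\lambda_x\in\C\setminus\{0\}$ of the generator, and a nonzero linear map $c_x:H_x\to\C$ with $c_x\circ\theta_t=e^{\lambda_xt}c_x$.
No measurability in $x$ is needed.
Set
\[
\zeta_x:=\lambda_xx\in\C^d,\qquad v_x(W):=\bigl(c_x(g_j(W,x,\cdot))\bigr)_{j=1}^n\in\C^n .
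\]
By Lemma \ref{lem:fibre} and \eqref{eq:cocycle}, almost surely $v_x(W)\ne0$ and
\begin{equation}\label{eq:eigen}
v_x(\tau_bW)=e^{b\cdot\zeta_x}M(b,W)v_x(W),\qquad b\in\Q^d .
\end{equation}
Hence the linear independence of finitely many given $v_x$ is an invariant event, and has probability $0$ or $1$.
We fix a maximal family $x^1,\dots,x^r\in\mathcal X'$ for which $v_{x^1},\dots,v_{x^r}$ are almost surely linearly independent; here $r\le n$.

Let $x\in\mathcal X'$.
Almost surely $v_x=\sum_ja_jv_{x^j}$ with unique measurable coefficients, and \eqref{eq:eigen} gives
\[
a_j(\tau_bW)=e^{b\cdot(\zeta_x-\zeta_{x^j})}a_j(W),\qquad b\in\Q^d .
\]
By ergodicity, some $a_j$ is almost surely nonzero.
Since $\log|a_j|\circ\tau_b$ and $\log|a_j|$ have the same law, $\zeta_x-\zeta_{x^j}=i\xi$ with $\xi\in\R^d$.
The function $F=a_j/|a_j|$ then satisfies $U_bF=e^{ib\cdot\xi}F$ for rational $b$, and by continuity for all $b$.
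Therefore, by Lemma \ref{lem:spectral} (1), $\{\zeta_x:x\in\mathcal X'\}$ is countable.
As $\lambda_x\ne0$, the vector $\zeta_x$ determines the line $\R x$.
\end{proof}

\begin{theorem}\label{thm:rigidity}
Assume \eqref{eq:noline}.
Let $Q$ be a Borel probability measure on $\Gr_n(\F)$ which is invariant and ergodic under the rational shears.
Then $Q$-almost every $W$ is an invariant polynomial space.
\end{theorem}
\begin{proof}
The case $n=0$ is trivial.
Otherwise, almost every $W$ is a polynomial space by Lemmas \ref{lem:fibre} and \ref{lem:noexp} and Fubini's theorem.
Let $b$ be a coordinate vector.
For such a $W$, the map $t\mapsto\tau_{tb}g(W)$ is a polynomial, and its coefficients lie in a finite-dimensional subspace of $\F$.
Hence the Pl\"ucker coordinates of $\tau_{tb}W$ are polynomials in $t$, and $\tau_{tb}W$ has a limit $W_\infty\in\Gr_n(\F)$ as $t\to\infty$.
This limit is fixed by every $\tau_{tb}$.
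By the Poincar\'e recurrence theorem, applied to a countable base, for almost every $W$ the sequence $(\tau_{jb}W)_{j\ge1}$ returns infinitely often to each neighbourhood of $W$.
Thus $W=W_\infty$.
Applying this to the $d$ coordinate vectors, we have the assertion.
\end{proof}

To apply Theorem \ref{thm:rigidity}, we need a correspondence principle.
The space $\Gr_n(\F)$ is not compact, so we will take limits of selected functions rather than of subspaces.
We call a finite measure $P$ \emph{admissible} if it has a density with respect to $\nu\otimes dy$ which is bounded away from zero on each compact set.
Then $L^2(P)$ is continuously embedded in $\F$.
We write $B_L$ for the ball $\{|\beta|\le L\}$ and $|B_L|$ for its volume.

\begin{lemma}\label{lem:transfer}
For $t$ in a countable set, let $P^t$ be admissible and let $K_t\subset L^2(P^t)$ be weakly compact.
Give $K:=\prod_tK_t$ the product of the weak topologies, and let $\Phi:K\to\R$ be continuous.
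Let $L_j\to\infty$, and let $V_j\subset\F$ be subspaces of dimension at most $n$.
Suppose that $h_j:\R^d\to K$ are Borel maps such that all coordinates of $h_j(\beta)$ belong to $\tau_\beta V_j$, and that
\[
\frac1{|B_{L_j}|}\int_{B_{L_j}}\Phi(h_j(\beta))\,d\beta\ge c .
\]
Then there is $h\in K$ with $\Phi(h)\ge c$, all of whose coordinates belong to one invariant polynomial space of dimension at most $n$.
\end{lemma}
\begin{proof}
The space $K^{\Q^d}$ is compact and metrisable.
For a point $\omega=(\omega_b^t)$ of it, let $W(\omega)$ be the span of all the functions $\tau_{-b}\omega_b^t$.
The set $\Omega:=\{\dim W(\omega)\le n\}$ is closed.
Indeed, the integral of $\tau_{-b}\omega_b^t$ against a continuous function of compact support is continuous in $\omega$, and $\Omega$ is defined by the vanishing of all minors of order $n+1$ formed from such integrals.
The shifts $(T_a\omega)_b:=\omega_{b+a}$, $a\in\Q^d$, satisfy $W(T_a\omega)=\tau_aW(\omega)$, and so they preserve $\Omega$.

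Let $\beta$ be uniformly distributed on $B_{L_j}$, and set $\omega_b:=h_j(\beta+b)$.
Then $W(\omega)\subset\tau_\beta V_j$, so that $\omega\in\Omega$.
Since $|B_L\triangle(B_L+a)|/|B_L|\to0$, every weak limit point of the laws of $\omega$ is shift invariant, and under it $\E[\Phi(\omega_0)]\ge c$.
This expectation attains its maximum over the invariant laws on $\Omega$ at an extreme point, which is ergodic.
We work with the latter law.

Now $\dim W(\omega)$ is almost surely constant.
The map $\omega\mapsto W(\omega)$ is Borel, because the weak and the norm topology of a separable Hilbert space have the same Borel sets.
By Theorem \ref{thm:rigidity}, $W(\omega)$ is almost surely an invariant polynomial space.
Since $\Phi(\omega_0)\ge c$ with positive probability, we may take $h=\omega_0$ for a suitable $\omega$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $P$ be admissible.
Suppose that $R\in L^2(P)$ is orthogonal to $W\cap L^2(P)$ for every invariant polynomial space $W$ of dimension at most $n$. Then
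\[
\lim_{L\to\infty}\ \sup_V\ \frac1{|B_L|}\int_{B_L}\|\Pi_{\tau_\beta V}R\|^2\,d\beta=0,
\]
where $V$ runs over the spaces of dimension at most $n$ such that $\tau_\beta V\subset L^2(P)$ for all $\beta$.
\end{lemma}
\begin{proof}
Otherwise the average is at least $c>0$ along some $V_j$ and $L_j\to\infty$.
The map $h_j(\beta):=\Pi_{\tau_\beta V_j}R$ is Borel, as we see by expressing it through the Gram matrix of a basis.
We apply Lemma \ref{lem:transfer} with the single factor $K=\{h:\|h\|\le\|R\|\}$ and with $\Phi(h)=\langle h,R\rangle$.
It yields $h\in W\cap L^2(P)$, with $W$ as in the assumption, such that $\langle h,R\rangle\ge c$.
This is a contradiction.
\end{proof}

We are now ready to compare an arbitrary summary with the moments.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under \textup{(A)}, and let $m\ge0$ and $\e>0$.
There is $L_0=L_0(m,\e,p,\nu)$ with the following property.
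For every $\sigma>0$, every summary $f$ of size at most $k_m$, and every ball $B\subset\R^d$ of radius at least $L_0\sigma$,
\begin{equation}\label{eq:main}
\Bigl|\Bigl\{\beta\in B:\ J_f(\beta)\le\frac{\I_m+\e}{\sigma^2}\,\Sigma\Bigr\}\Bigr|\ge(1-\e)|B| .
\end{equation}
The summary $f^{(m)}$ has size at most $k_m$, and $J_{f^{(m)}}(\beta)=\sigma^{-2}\I_m\Sigma$ for every $\beta$.
\end{theorem}
\begin{proof}
The last assertion is Proposition \ref{prop:moments} (1).
Replacing $f(x,y)$ with $f(x,\beta_0\cdot x+\sigma y)$, where $\beta_0$ is the centre of $B$, we may assume that $\sigma=1$ and $B=B_L$.
The measure $P=\nu\otimes p\,dy$ is admissible.
By Proposition \ref{prop:moments} (2), the functions $R_i$ in \eqref{eq:residual} satisfy the assumption of Lemma \ref{lem:average} with $n=k_m+1$.
Hence the average over $B_L$ of
\[
\delta(\beta)^2:=\sum_{i=1}^d\|\Pi_{\tau_\beta V_f}R_i\|^2
\]
tends to zero as $L\to\infty$, uniformly in $f$.
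By \eqref{eq:projection} and the triangle inequality,
\[
\bigl(u^\top J_f(\beta)u\bigr)^{1/2}\le\bigl(\I_m\,u^\top\Sigma u\bigr)^{1/2}+|u|\,\delta(\beta),\qquad u\in\R^d .
\]
Since $\Sigma$ is positive definite, \eqref{eq:main} follows from Markov's inequality.
\end{proof}

When $\V(Z)<\infty$, the least squares estimator is a function of the $k_1$ means of $f^{(1)}$, and its asymptotic covariance is $\sigma^2\V(Z)\Sigma^{-1}$.
Combining Theorem \ref{thm:main} with Proposition \ref{prop:Im}, we get the following.

\begin{corollary}\label{cor:LS}
Assume \textup{(A)}, and fix $k\ge1$ and $\e>0$.
Each of the following bounds holds for every summary $f$ of size $k$, on a proportion at least $1-\e$ of every ball of radius at least $L_0\sigma$, where $L_0$ depends only on $k,\e,p,\nu$.
\begin{enumerate}
\item If $\V(Z)<\infty$ and $k\le k_1$, then $J_f(\beta)\le\sigma^{-2}(\V(Z)^{-1}+\e)\Sigma$.
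\item The restriction $k\le k_1$ in \textup{(1)} may be dropped if $\E[Z^4]=\infty$, or if $p$ is even and $\E[Z^6]=\infty$.
\item If $\E[Z^2]=\infty$, and in particular if $Z$ is Cauchy, then $J_f(\beta)\le\e\sigma^{-2}\Sigma$.
\end{enumerate}
\end{corollary}

\begin{remark}
If $\E[Z^2s(Z)^2]<\infty$, we may treat $\beta$ and $\sigma$ at once.
We add to the $R_i$ the residual of the scale score $ys(y)-1$ after projection onto the square integrable polynomials of degree at most $m$.
The same proof then shows that the information matrix of $f$ for $(\beta,\sigma)$ is at most that of $f^{(m)}$ plus $\e\sigma^{-2}\Id$, on a proportion at least $1-\e$ of every sufficiently large ball of coefficients.
\end{remark}

\section{Examples and applications}\label{sec:examples}

\subsection{Cauchy and Student errors}
Assume (A), and let $Z$ have Student's distribution with $\kappa$ degrees of freedom, so that $\I=(\kappa+1)/(\kappa+3)$.
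By Theorem \ref{thm:main}, $\I_\infty/\I$ is the largest efficiency which a summary of any finite size can have on a set of coefficients of positive upper density.
It is $0$ for $\kappa\le2$.
For $2<\kappa\le6$ it equals $(\kappa-2)(\kappa+3)/(\kappa(\kappa+1))$, and it is attained by least squares:
\[
\begin{array}{c|cccccc}
\kappa&1&2&3&4&5&6\\
\hline
\I_\infty/\I&0&0&1/2&7/10&4/5&6/7
\end{array}
\]

\subsection{General designs}
We now drop (A) and take $\sigma=1$.
Let $A$ be the union of the countably many lines through the origin which have positive $\nu$-measure, and set
\[
J^*:=\I\,\E[XX^\top;X\in A]+\I_\infty\,\E[XX^\top;X\notin A].
\]
The following result shows that condition \eqref{eq:noline} is exactly what separates Theorem \ref{thm:main} from the situation of \cite{FM}.

\begin{theorem}\label{thm:design}
Consider the model \eqref{eq:model} with $\sigma=1$, and let $\e>0$.
\begin{enumerate}
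\item For every $k$ there is $L_0$ such that every summary $f$ of size $k$ satisfies $J_f(\beta)\le J^*+\e\,\Id$ on a proportion at least $1-\e$ of every ball of radius at least $L_0$.
\item Some summary $f$ satisfies $J_f(\beta)\ge J^*-\e\,\Id$ for every $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P=\nu\otimes p\,dy$ and $V':=1_{A^c}V_f$.
Since $\tau_\beta V_f\subset1_AL^2(P)\oplus\tau_\beta V'$, we have
\[
u^\top J_f(\beta)u\le\I\,\E[(u\cdot X)^2;X\in A]+\bigl\|\Pi_{\tau_\beta V'}\bigl[1_{A^c}(x)(u\cdot x)s(y)\bigr]\bigr\|^2 .
\]
The restriction of $\nu$ to $A^c$ satisfies \eqref{eq:noline}.
We apply Lemma \ref{lem:average} to this restriction and to the functions $x_i(s(y)-s_\infty(y))$.
Then (1) follows as in the proof of Theorem \ref{thm:main}.

For (2), we use two kinds of invariant subspaces of $L^2(P)$.
The first is spanned by the functions $1_{\{x\notin A,\,|x|\le r\}}x^\alpha y^j$ with $|\alpha|+j\le r$ and $\E[Z^{2j}]<\infty$.
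The second is spanned by the real and imaginary parts of $\phi(x)\exp(i\xi y/(e\cdot x))$.
Here $\xi\in\Q$, $e$ is a unit vector with $\R e\subset A$, and $\phi$ is a bounded real Borel function vanishing outside $\R e\setminus\{0\}$.
It is invariant because $\tau_b$ multiplies this function by the constant $\exp(i\xi\,b\cdot e)$.
By the uniqueness of Fourier transforms in $y$, the spaces of the second kind span a dense subspace of $1_AL^2(P)$.

The finite sums of all these spaces form a directed family of invariant spaces.
The closure of their union contains $g_u:=(u\cdot x)(1_As+1_{A^c}s_\infty)$, and
\[
\langle g_u,(u\cdot x)s\rangle=\|g_u\|^2=u^\top J^*u .
\]
Hence a basis $f$ of a sufficiently large member satisfies $J_f(0)\ge J^*-\e\,\Id$.
By invariance and \eqref{eq:projection}, $J_f(\beta)=J_f(0)$ for all $\beta$.
\end{proof}

\subsection{Multivariate Cauchy and elliptical distributions}
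In this subsection, $Z$ is a random vector in $\R^d$ with a positive $C^1$ density $p(z)=\varphi(|z|)$, where $\varphi$ is non-increasing and
\[
\E\bigl[(1+|Z|)^2|\nabla\log p(Z)|^2\bigr]<\infty .
\]
The multivariate Cauchy and Student distributions are examples.
We observe $\mu+\Gamma Z$, where $\mu\in\R^d$ and $\Gamma\in GL_d(\R)$.
As functions of $Z$, the scores for location and scatter form the space $\mathscr S_2$ of the functions
\[
S(z)=-\operatorname{div}\bigl((u+Mz)p(z)\bigr)/p(z),\qquad u\in\R^d,\ M\in\R^{d\times d}.
\]
The location scores form the subspace $\mathscr S_1$ given by $M=0$.
Let $f:\R^d\to\R^k$ be square integrable under every $(\mu,\Gamma)$.
Its worst-case efficiencies are
\[
e_q(f):=\inf_{\mu,\Gamma}\ \inf_{S\in\mathscr S_q\setminus\{0\}}\frac{\|\Pi_{\mu,\Gamma}S\|^2}{\|S\|^2},\qquad q=1,2,
\]
where $\Pi_{\mu,\Gamma}$ is the projection in $L^2(p\,dz)$ onto the span of $1$ and the components of $f(\mu+\Gamma z)$.

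Only shears were used in Section \ref{sec:main}, and they do not prevent the coefficients $h_j(x)$ from being localised.
The next lemma uses translations to prevent it.
We write $D:=d-1$, and we denote by $m_R(h,t)$ the average of $h^2$ over the cube $t+[-R,R]^D$.

\begin{lemma}\label{lem:spread}
Let $D\ge1$, let $H\subset L^2_{\mathrm{loc}}(\R^D)$ be finite-dimensional, and let $w_l\in(0,\infty)$ satisfy $\sum_{l\ge0}w_l=\infty$.
For every integer $r\ge1$ and every $\eta>0$, there is $t\in\Z^D$ such that
\[
m_r(h,t)\le\eta\sum_{l\ge0}w_l\,m_{2^l}(h,t)\qquad\text{for all }h\in H .
\]
\end{lemma}
\begin{proof}
For $R=2^l\ge4r$, let $\Lambda_l(t)$ be the least nonnegative constant such that $m_r(h,t)\le\Lambda_l(t)m_R(h,t)$ on $H$.
Consider a block $F=a+\{0,\dots,R/2-1\}^D$ of $\Z^D$ and the cube $\mathcal C=a+[-R/4,3R/4]^D$.
For $t\in F$ we have
\[
t+[-r,r]^D\subset\mathcal C\subset t+[-R,R]^D .
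\]
Let $(h_i)$ be an orthonormal basis of $H|_{\mathcal C}$ for the uniform law on $\mathcal C$.
Then $\Lambda_l(t)\le2^D\sum_im_r(h_i,t)$, and $\sum_{t\in F}m_r(h_i,t)\le\int_{\mathcal C}h_i^2=R^D$.
So the average of $\Lambda_l$ over $F$ is at most $C_0:=4^D\dim H$.

We take a finite set of such $l$ whose total weight $w$ exceeds $C_0/\eta$.
A block of the largest size is tiled by blocks of each smaller size, so it contains a point $t$ with $\sum w_l\Lambda_l(t)\le C_0w$, the sum being over this set.
By the Cauchy--Schwarz inequality,
\[
w^2m_r(h,t)\le\Bigl(\sum w_l\sqrt{\Lambda_l(t)m_{2^l}(h,t)}\Bigr)^2\le C_0w\sum w_l\,m_{2^l}(h,t).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:elliptical}
Let $d\ge2$ and $q\in\{1,2\}$, and let $p$ be as above.
There is a finite collection $f$ with $e_q(f)>0$ if and only if $\E[|Z|^{2q}]<\infty$.
In particular, $e_1(f)=e_2(f)=0$ for every $f$ in the multivariate Cauchy family.
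\end{theorem}
\begin{proof}
If $\E[|Z|^{2q}]<\infty$, we take the monomials of degree at most $q$.
Their span does not depend on $(\mu,\Gamma)$.
Integration by parts gives $\E[ZS]=u$, and for $q=2$ also $\E[ZZ^\top S]=\E[Z_1^2](M+M^\top)$.
Since $S=0$ when $u=0$ and $M$ is skew-symmetric, the projection is injective on $\mathscr S_q$.
Thus $e_q(f)>0$.

Conversely, suppose that $\E[|Z|^{2q}]=\infty$ and $e_q(f)>0$.
We write $z=(x,y)\in\R^D\times\R$ and set $S:=-\partial_y(y^{q-1}p)/p$, which is a nonzero element of $\mathscr S_q$.
We use Section \ref{sec:main} with the covariate $(1,x)$, giving $x$ the standard Gaussian law, so that \eqref{eq:noline} holds and $\F=L^2_{\mathrm{loc}}(\R^d)$.
For $t\in\Z^D$, let $P^t$ be the law of $Z+(t,0)$, let $S^t(x,y):=S(x-t,y)$, and set
\[
K_t:=\bigl\{g\in L^2(P^t):\ \|g\|\le\|S\|,\ \langle g,S^t\rangle\ge e_q(f)\|S\|^2\bigr\}.
\]
A translation followed by a shear is an affine map.
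So, for every $\beta$, the projection of $S^t$ onto $\tau_\beta V_f$ in $L^2(P^t)$ belongs to $K_t$.
By Lemma \ref{lem:transfer} with $\Phi=0$ and $c=0$, one polynomial space contains an element $g^t\in K_t$ for every $t$.
We write $g^t=\sum_jh_j^t(x)y^j$.
The degrees are bounded, and all $h_j^t$ belong to one finite-dimensional space $H$.

By scaling and the equivalence of norms on polynomials of bounded degree, $\int_R^{2R}(g^t)^2\,dy\ge c_1R^{2j+1}(h_j^t)^2$ for some $c_1>0$.
We integrate over the disjoint boxes $(t+[-2^l,2^l]^D)\times(2^l,2^{l+1}]$.
For $j\ge q$, this gives
\[
\|S\|^2\ge\int(g^t)^2\,dP^t\ge c_1\sum_{l\ge0}w_l\,m_{2^l}(h_j^t,t),\qquad w_l:=2^{l(d+2q)}\varphi(2^{l+1}\sqrt d).
\]
Since $\varphi$ is monotone and $\E[|Z|^{2q}]=\infty$, we have $\sum w_l=\infty$.
Let $t_r$ be given by Lemma \ref{lem:spread} with $\eta=r^{-d}$.
The functions $g^{t_r}(x+t_r,y)$ belong to $K_0$, and their coefficients of $y^j$, $j\ge q$, have square integrals $O(1/r)$ over $[-r,r]^D$.
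A weak limit point $g\in K_0$ of these functions therefore satisfies $\partial_y^qg=0$.

If $q=1$, then $g$ is even in $y$ and $S$ is odd, so $\langle g,S\rangle=0$.
If $q=2$, then $S$ is even in $y$, and the even part of $g$ is a function $h(x)$ in $L^2(P^0)$.
Hence
\[
\langle g,S\rangle=-\int h(x)\int\partial_y(yp)\,dy\,dx=0 .
\]
In both cases this contradicts $g\in K_0$.
\end{proof}

\subsection{Remark about centring on the line}
We finally return to the setting of \cite{AOOdisc}.
Theorem \ref{thm:elliptical} fails for $d=1$: three fixed means keep a positive share of the information however large $|\mu|/\sigma$ is.
The construction combines a pair of lacunary series, as in Ramey and Ullrich \cite{RU}, with the Enneper--Weierstrass formula for minimal surfaces.

\begin{proposition}
For the Cauchy family on the line, there is a $1/4$-H\"older continuous map $f:\R\to\R^3$ with $e_2(f)>0$.
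\end{proposition}
\begin{proof}
For $\gamma=\mu+i\sigma$ and a large $\lambda>1$, set
\[
a(\gamma):=\sum_{j\in\Z}\lambda^{3j/8}e^{i\lambda^j\gamma},\qquad b(\gamma):=a(\sqrt\lambda\,\gamma).
\]
Then $\sigma^{3/8}|a(\gamma)|$ is bounded.
If $t=\lambda^j\sigma\in[\lambda^{-1/2},1]$ for some $j$, then
\[
\sigma^{3/8}|a(\gamma)|\ge t^{3/8}\Bigl(e^{-1}-\sum_{l\ge1}\lambda^{-3l/8}-\sum_{l\ge1}\lambda^{3l/8}e^{-\lambda^{l-1/2}}\Bigr)\ge\frac{\lambda^{-3/16}}4 .
\]
One of $\sigma$ and $\sqrt\lambda\,\sigma$ has this property, so $|a|^2+|b|^2\asymp\sigma^{-3/4}$.

Let $F:=(a^2-b^2,\ i(a^2+b^2),\ 2ab)$ and $v(\gamma):=\mathrm{Re}\int_i^\gamma F$.
We have $\sum F_j^2=0$ and $|F|^2=2(|a|^2+|b|^2)^2$.
Thus $|\partial_uv|\asymp\sigma^{-3/4}$ in every unit direction $u$ of the half plane.
Integrating along vertical and horizontal segments, we see that $v$ extends to a $1/4$-H\"older map on the closed half plane.
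Let $f$ be its restriction to $\R$.

The Cauchy density is the Poisson kernel.
Hence $\E_\gamma[f]-v(\gamma)$ is harmonic, vanishes on $\R$, and is $O(1+|\gamma|^{1/4})$.
It is zero by reflection and Liouville's theorem.
Let $S_u$ be the score in the direction $u$, and let $\Pi$ be the projection onto $V_f$. Then
\[
|\partial_uv|=\bigl|\E_\gamma[(f-f(\mu))\,\Pi S_u]\bigr|\le C\sigma^{1/4}\,\E\bigl[|Z|^{1/2}\bigr]^{1/2}\,\|\Pi S_u\| .
\]
So $\|\Pi S_u\|\ge c/\sigma$ with $c>0$, while $\|S_u\|^2=1/(2\sigma^2)$.
\end{proof}

Thus the loss of efficiency of the geometric mean on the line comes from the choice of the logarithm.
For Cauchy regression under (A), and for the multivariate Cauchy family, no finite choice of functions avoids such a loss.
We do not know how fast the number of means has to grow with the range of $\beta/\sigma$ in order to keep a positive efficiency in Cauchy regression.

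\end{document}
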